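# Richness of Training Data Suffices After Reparameterization: Every ReLU Network Has a Persistently Excited Realization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every linear system can be replaced by a controllable one with the same input-output map, and a rich input then excites its whole state. We ask whether ReLU networks have the same property for the richness condition of Nar & Sastry (2020), under which each node must be activated by a full-rank set of signals from the preceding layer. We prove that they do. For scalar networks of width $n$ on $\mathbb{R}^d$, $d\ge3$, three more layers and width $O(n+d)$ suffice to compute exactly the same function while making every hidden node rich on any prescribed set of $C(n+d)$ points in general position. The new weights are affine in the old ones, and the bounds hold along every bounded training run. For Gaussian data, the smallest eigenvalues are inverse polynomial in $n$, $d$ and the depth, whatever the original weights are. We also show that extra depth is necessary for linear width when the data are prescribed, and unnecessary for linear size when the data may be chosen afterwards.

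## 1. Introduction

If the features of a linear model are linearly dependent, no data set can determine its parameters. The fault lies with the parameterization, and deleting the redundant features repairs it without changing any prediction. The same is true of a linear dynamical system

$$h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t,\qquad h_0=0 .$$

Its state may remain in a proper subspace for every input. Restricting the system to its reachable subspace gives a controllable system with the same input-output map (Kalman, 1963), and the state of that system is excited by every sufficiently rich input (Boyd & Sastry, 1986; Willems et al., 2005).

Nar & Sastry (2020) brought the notion of excitation to multi-layer ReLU networks. They showed that convergence of gradient descent bounds the weights if, for each node, the training points that activate it produce a full-rank set of activations in the preceding layer. They also observed that an ordinarily trained network violates this condition. Is the violation a property of the function that was learned, or only of the network that represents it?

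Deleting redundant nodes does not answer this question. Two nodes in adjacent layers may both be needed and yet never be active together, in which case the condition fails on every data set. A node may also vanish on all the training data and still affect the output elsewhere. In this work, we show that all such failures can be removed without changing the output at any input.

### 1.1. Outline and Contributions

1. We construct an equivalent network with three more layers and width $O(n+d)$ that is rich on prescribed data. The requirement on the data does not involve the original weights. For the hidden nodes, neither do the eigenvalue bounds, so the excitation persists throughout training.

2. We show that if the data may be chosen after the network, then a rich realization exists at the same depth, with a constant factor more nodes. For prescribed data, we prove that keeping the depth can force superlinear width, or make richness impossible.

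### 1.2. Related Work

The condition we study is due to Nar & Sastry (2019; 2020). Lekang & Lamperski (2022) give conditions on the inputs under which a given single layer of ReLU features is persistently excited. These works act on the signals fed to a network, whereas we keep the signals and the function fixed. To our knowledge, the existence of rich realizations of deep networks has not been studied before.

Nodes that are never active together, and hidden layers confined to a subspace, are known sources of non-identifiability (Rolnick & Kording, 2020; Grigsby et al., 2023). Dereich & Kassing (2021) describe minimal realizations with one hidden layer. Zhang & Bölcskei (2026) and Grillo & Montúfar (2026) study which deep networks compute the same function. Closest to our question in spirit are Dinh et al. (2017), who change the sharpness of a minimum by rescaling, and Braun et al. (2025), who separate the representations of a linear network from its function. Rescaling nodes, however, cannot change any of the ranks considered here.

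We borrow two classical ideas: recovering an output from three unreliable copies (von Neumann, 1956), and counting linear pieces to obtain lower bounds (Telgarsky, 2016).

## 2. Rich Realizations

We consider $L$-layer networks on $\mathbb{R}^d$ with a scalar output:

$$h_0(x)=x,\qquad h_j(x)=(W_jh_{j-1}(x))_+\quad j\in[L-1],\qquad f(x)=W_Lh_{L-1}(x).$$

Throughout, $d\ge3$ and $L\ge2$. Norms are Euclidean or spectral, and $C$ denotes absolute constants. The width is the size of the largest hidden layer. Two networks are *equivalent* if their outputs agree on all of $\mathbb{R}^d$.

Let $\mathbb{E}$ denote expectation under a data distribution $\mu$, which is the empirical distribution for a finite data set, and write $\|f\|_\mu^2=\mathbb{E}f^2$. For node $k$ of hidden layer $j$, and for the output node, define

$$G_{j,k}=\mathbb{E}\big[\mathbb{I}\{h_{j,k}>0\}\,h_{j-1}h_{j-1}^\top\big],\qquad G_{\rm out}=\mathbb{E}\big[h_{L-1}h_{L-1}^\top\big].$$

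The network is *rich* if all these matrices are positive definite. Points are in *general position* if any $d$ of them are linearly independent.

**Theorem 1.** *Fix $n$, $d$ and $L$, and let $\mu$ be one of the following:*

*(a) the empirical distribution of at least $C(n+d)$ points in general position;*

*(b) the standard Gaussian distribution;*

*(c) the empirical distribution of at least $(nd)^C/p$ independent standard Gaussian points, outside an event of probability at most $p$.*

*There are a number $K$, with $K\le(ndL)^C$ in cases (b) and (c), and two affine maps $\Phi_1,\Phi_2$ with the following properties. For every network $\theta=(W_1,\dots,W_L)$ of width $n$ with all $\|W_j\|\le1$, each of $\Phi_1(\theta)$ and $\Phi_2(\theta)$*

1. *is a network with $L+3$ layers and width at most $C(n+d)$ that is equivalent to $\theta$;*
2. *has product of weight norms at most $K$ over any consecutive layers;*
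3. *satisfies $G_{j,k}\succeq K^{-1}I$ at every hidden node.*

*Moreover, at least one of the two satisfies $G_{\rm out}\succeq K^{-1}\|f\|_\mu^2\,I$.* □

The proof is given in Appendices A and B. If the weights are bounded by $\rho$ instead of $1$, we divide them by $\rho$ and multiply the new output layer by $\rho^L$. Properties 1 and 3 are unaffected. In particular, *every network that does not vanish on the data has an equivalent rich network*.

Nar & Sastry (2020) sum only over points with nonzero output, and their formula also restricts the output node to points with $f>0$. Equivalent networks have the same such points, and additional points cannot lower a rank. Applying case (a) to the points with $f>0$ therefore gives their condition exactly as written.

The factor $\|f\|_\mu^2$ in the last bound cannot be removed. The output weights $w$ of any realization satisfy $w^\top G_{\rm out}w=\|f\|_\mu^2$. If the hidden layers have bounded weights and $G_{\rm out}$ is bounded below, then $f$ cannot be small on the data without being small everywhere.

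## 3. Constructing the Realization

We run three copies of the original network and inject test signals into them. At every input, at least one copy receives no test signal, and two final layers recover its output. Every two copies receive test signals together on part of the data, which lets the nodes of one copy be excited by the other. The first layer provides this schedule.

**Definition 1.** Let $T$ be a positive multiple of $6$ and let $\lambda\in(0,1]$. A *comb of quality $\lambda$* for $\mu$ is a layer $\phi(x)=(Ux)_+$ with at most $T+2d$ nodes, together with nonnegative functions $\psi_1,\dots,\psi_T$, called *teeth* and indexed cyclically, that satisfy (C1)–(C5) below. Here

$$\Omega_i=\{x:\psi_i(x)\ge\lambda,\ \psi_{i+1}(x)\ge\lambda,\ \|x\|\le1/\lambda\},$$

and for $P\in\{1,2,3\}$, the set $\Gamma_P$ is the union of the $\Omega_i$ with $i\equiv P$ or $i+1\equiv P \pmod 3$.

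- **(C1)** Both $x$ and $(\psi_1,\dots,\psi_T)$ are linear functions of $\phi(x)$. The norms of these two maps, $\|U\|$, and $\mathbb{E}\|x\|^2$ are at most $1/\lambda$.
- **(C2)** At every $x\in\mathbb{R}^d$, all teeth vanish except possibly two consecutive ones.
- **(C3)** $\mathbb{E}[\mathbb{I}_{\Omega_i}(\psi_i,\psi_{i+1})^\top(\psi_i,\psi_{i+1})]\succeq\lambda I$ for every $i$.
- **(C4)** $\mathbb{E}[\mathbb{I}_{\Gamma_P}\phi\phi^\top]\succeq\lambda I$ for every $P$.
- **(C5)** $\mathbb{E}[\mathbb{I}\{\phi_k>0\}xx^\top]\succeq\lambda I$ for every $k$.

**Lemma 1.** *Any set of at least $C(T+d)$ points in general position has a comb with $T$ teeth and some positive quality. The standard Gaussian distribution has one of quality $(Td)^{-C}$. With probability at least $1-p$, so does a Gaussian sample of size at least $(Td)^C/p$.* □

**Test signals.** Pad all hidden layers to $n$ nodes and let $M=5n^3$. A signal $c=(c_0,\dots,c_4)\in\mathbb{R}^5$ enters layer $j$ through the matrix $D_j$ given by

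$$(D_jc)_m=c_{j\bmod3}-(M+m)c_3,\qquad m\in[n].$$

For $a\in\mathbb{Z}_3$, define $b\in\mathbb{R}^3$ by $b_{a-1}=b_a=1$ and $b_{a+1}=M+3n^2$, with indices modulo $3$. Let $\mathcal{C}_a$ consist of the $4(n+4)$ positive vectors with

$$(c_0,c_1,c_2)\in\{b,\ b+e_0,\ b+e_1,\ b+e_2\}\cup\{b+(M+k)e_a:k\in[n]\},$$

$$c_3=1,\qquad c_4=3+\sigma,\qquad \sigma\in\{-2,-1,1,2\}.$$

Such a signal switches one layer off, writes a known pattern on the next, and switches on every node of the third. The cycle then repeats, so the signal does not grow with depth.

Take $T=96(n+4)$ and $\vartheta\in\{1,2\}$. In the first half of the comb, assign each vector of $\mathcal{C}_0,\mathcal{C}_1,\mathcal{C}_2$ to a *block* of four consecutive teeth. In the second half, repeat this assignment with the vectors multiplied by $\vartheta$. Let $c^{(i)}$ be the vector on tooth $i$. Copy $P$ receives the signal

$$c^P(x)=\sum_{i\equiv P\ ({\rm mod}\ 3)}\psi_i(x)\,c^{(i)},\qquad\text{of strength}\quad q_P=c^P_3 .$$

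**The three copies.** For a small $\eta>0$, copy $P$ computes

$$y_1^P=\Big(\eta^4W_1x+\eta\sum_{i\equiv P}\psi_i\,(D_1c^{(i)})_++\eta^3q_P\mathbf 1\Big)_+,\tag{1a}$$

$$y_j^P=\big(W_jy_{j-1}^P+\eta D_jc^P\big)_+,\qquad j=2,\dots,L-1.\tag{1b}$$

**Recovering the output.** Define

$$o_P=W_Ly^P_{L-1}+c_4^P-3q_P,\qquad R=6\sum_P\big(\mathbf 1^\top y^P_{L-1}+q_P\big),$$

$$\alpha=(o_2-o_1+3q_1)_+,\quad \beta=(o_1-o_2+3q_1)_+,\quad S=2o_1-o_2,\quad Y=S+\alpha-\beta,\tag{2a}$$

$$\alpha'=(Y-o_3+3q_3)_+,\quad \beta'=(o_3-Y+3q_3)_+,\quad S'=2o_3-Y,\quad F=S'+\alpha'-\beta'.\tag{2b}$$

Thus $Y$ is the projection of $o_2$ onto $[o_1-3q_1,o_1+3q_1]$, and $F$ is the projection of $Y$ onto $[o_3-3q_3,o_3+3q_3]$. The offset $R$ lets signed quantities pass through a ReLU unchanged. Algorithm 1 lists the layers.

> **Algorithm 1** The Realization $\Phi_\vartheta(\theta)$
>
> **input:** weights $\theta$, a comb, scale $\eta$, choice $\vartheta\in\{1,2\}$
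> **layer** $1$: $\phi(x)$
> **layer** $j+1$, for $j\in[L-1]$: $(y_j^P,c^P)$ for $P=1,2,3$
> **layer** $L+1$: $\alpha,\ \beta,\ R,\ R+S,\ R+o_3,\ R+q_3$
> **layer** $L+2$: $\alpha',\ \beta',\ R,\ R+S'$
> **output:** $\eta^{-4}F$

## 4. The Role of Depth

The additional layers can be avoided if we only ask that some data set excite the network. This is the direct counterpart of a controllable realization.

**Theorem 2.** *Every network with $H$ hidden nodes and $f\not\equiv0$ is equivalent to a network of the same depth, with at most $60H$ hidden nodes, that is rich on some finite data set.* □

Richness survives small movements of the data points. This network is therefore almost surely rich on all sufficiently long samples from any distribution with full support. When the data are fixed first, the answer changes.

**Theorem 3.** *For every finite data set and all $n,L\ge2$, there is an $L$-layer network of width $n$ such that any equivalent $L$-layer network of width $w$ that is rich on these data satisfies*

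$$5(w+1)^{L-2}\ge(n-1)^{L-1}.$$

□

For $L=2$ and $n\ge7$, no such network exists. For each fixed $L\ge3$, its width must be at least of order $n^{1+1/(L-2)}$. Hence Theorem 1 is false without additional layers.

The function used in the proof has $(n-1)^{L-1}$ linear pieces on a segment. Any realization of it with $L+3$ layers has $(w+1)^{L+2}\ge(n-1)^{L-1}$, so $w=\Omega(n)$ when $L\ge\log n$. Richness requires at least $\max(w,d)$ data points. The width and the sample size in Theorem 1(a) are therefore optimal up to constants in this range.

## 5. Discussion

**Excitation throughout training.** The maps $\Phi_\vartheta$ do not depend on the weights. The enlarged network consists of three tied copies of $\theta$ and some fixed weights, and its loss is the same function of $\theta$ as before. Any bounded training run can thus be reproduced step for step with every hidden node persistently excited. We make no claim about training all the new weights independently.

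**Richness and robustness.** Theorem 1 is a converse, up to reparameterization, to the passage from richness to bounded weights. It also shows that richness of the hidden nodes cannot by itself distinguish robust functions from fragile ones, even with polynomial conditioning. In our realization, only the output layer reflects the difference. In the theorem of Nar & Sastry (2020), that layer is controlled by the learning rate.

**Non-degeneracy assumptions.** Daniely et al. (2023) show that, under a cryptographic assumption, well-conditioned weight matrices do not make three-layer networks easy to learn. Theorem 1(b) gives an unconditional reduction for activations. Under Gaussian inputs, a learner for all networks with polynomially conditioned $G_{j,k}$ also learns every network with three fewer layers and weight norms at most one.

**Remaining questions.** We have not determined whether one or two additional layers would suffice in Theorem 1. The exponent in the bound on $K$ is large and has not been optimized.

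# Appendices

## A. Proof of Lemma 1

**Teeth.** Let $\Pi:\mathbb{R}^d\to\mathbb{R}^2$ be linear and onto. Take $T$ distinct lines through the origin of $\mathbb{R}^2$ in cyclic order, and let $\ell_i(x)$ be a nonzero linear form of $\Pi x$ that vanishes on line $i$. *Wedge $i$* is the set of $x$ with $\Pi x$ strictly between lines $i$ and $i+1$. It consists of two opposite halves.

The continuous even functions of $\Pi x$ that are linear on every half-wedge form a space of dimension $T$. The functions $|\ell_i|$ have distinct kinks, so they are a basis. Let $\psi_i$ be a member of this space that is positive on line $i$ away from the origin and zero on the other lines. Then (C2) holds. On one half of wedge $i$, the pair $(\psi_i,\psi_{i+1})$ is an invertible linear function of $\Pi x$, and on the other half it is the negative of that function. The nodes

$$(\ell_1)_+,\dots,(\ell_T)_+,\ (-\ell_1)_+,\ (-\ell_2)_+\tag{3}$$

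span the same space as the teeth and the coordinates of $\Pi x$.

We complete $\ell_1,\ell_2$ to a basis of linear forms by $w_3^\top x,\dots,w_d^\top x$, and let $\phi$ consist of (3) and the nodes $(\pm w_k^\top x)_+$. Then $\phi$ is an invertible linear transformation of

$$\big(x,\ |w_3^\top x|,\dots,|w_d^\top x|,\ \psi_1,\dots,\psi_T\big).\tag{4}$$

**Points in general position.** We use the ham sandwich theorem: for any $d$ finite sets in $\mathbb{R}^d$, some hyperplane has at most half of each set on each open side (Matoušek, 2003). Taking one set to be $\{0\}$, we can bisect two sets by a hyperplane through the origin. Such a hyperplane contains fewer than $d$ data points.

Bisect the $N$ data points by a linear form $s$, and then bisect both open sides by a form $u$. Each open quadrant of $\Pi=(s,u)$ contains at least $N/4-2d$ points. Perturb $\Pi$ so that the projected points are nonzero and lie on distinct lines through the origin, none of which is an axis.

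Take the two axes as lines. Starting from one axis, rotate a line and mark a new position after every second projected point, until there are $T$ lines. This gives $T-2$ wedges with two points each, and two adjacent large wedges. For $N\ge C(T+d)$, each half of each large wedge contains at least $10d$ points. For small $\lambda$, the set $\Omega_i$ contains all the data in wedge $i$, and (C3) holds. Each node in (3) is active on half of a large wedge, which gives (C5) for these nodes.

Let $X_1$ and $X_2$ be the data in one half of each large wedge. We choose the $w_k$ successively so that the coordinates of $x$ and the functions $|w_k^\top x|$ are independent on each of $X_1$ and $X_2$. Let $V_t\subset\mathbb{R}^{X_t}$ be the span of the functions chosen so far. Call a point of $X_t$ *good* if its indicator is not in $V_t$. Since $\dim V_t<2d$, fewer than $2d$ points of $X_t$ fail to be good.

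Fix a good point $z_2\in X_2$, and rotate $w$ in a generic plane orthogonal to $z_2$. Any three data points are independent, so the hyperplane $w^\perp$ crosses the other points one at a time. A half turn reverses all signs. Hence at some moment $X_1$ is split evenly, up to one point. Among the next $2d$ points of $X_1$ crossed, there is a good point $z_1$. Let $\bar w$ be the position at that crossing. Each open side of $\bar w^\perp$ contains at least $d$ points.

For $w$ near $\bar w$, the vector $(|w^\top x|)_{x\in X_t}$ is a linear function of $w$ plus $|w^\top z_t|$ times the indicator of $z_t$. Modulo $V_t$, it is given by different linear maps on the two sides of $w^\top z_t=0$, and at least one of these maps is nonzero. Choose such a side for each $t$. Since $z_1$ and $z_2$ are independent, the chosen sides intersect arbitrarily close to $\bar w$. A generic $w$ there enlarges both $V_1$ and $V_2$, is independent of the earlier forms, and satisfies (C5) for both signs when $\lambda$ is small.

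To verify (C4), suppose that a combination of the functions (4) vanishes on the data in $\Gamma_P$. These data include those of a large wedge. On its half $X_t$ the teeth are linear, so the coefficients of the $|w_k^\top x|$ vanish. The data in each half span $\mathbb{R}^d$, so the remaining combination vanishes on the whole wedge. Its odd part is its linear term, which must then be zero. Every tooth is positive on a wedge represented in $\Gamma_P$, so (C3) shows that the coefficients of the teeth vanish as well. Taking $\lambda$ small enough gives (C1)–(C5).

**Gaussian data.** Take $\Pi x=(x_1,x_2)$, $w_k=e_k$, and equally spaced lines with unit forms $\ell_i$. The teeth can be taken as

$$\psi_i=\frac{|\ell_{i-1}|+|\ell_{i+1}|-2\cos(\pi/T)|\ell_i|}{2\sin(\pi/T)}.$$

Conversely, each $|\ell_i|$ is a combination of the teeth with coefficients in $[0,1]$. The transformation between $\phi$ and (4), and its inverse, therefore have norms at most $T^C$. The matrices in (C5) equal $I/2$.

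First replace each $\Omega_i$ by the whole wedge. There $(\psi_i,\psi_{i+1})=(|\ell_{i+1}|,|\ell_i|)/\sin(\pi/T)$, and polar coordinates give the lower bound $I/(CT)$ in (C3).

For (C4), let $g=\xi^\top x+\sum_{k\ge3}v_k|x_k|+\sum_i\gamma_i\psi_i$, and let $\varepsilon$ be its $L^2$ norm on $\Gamma_P$. This set is symmetric, has probability $2/3$, and depends only on $(x_1,x_2)$. Given these two coordinates, the variance of $g$ is $\sum_{k\ge3}(\xi_k^2+(1-2/\pi)v_k^2)$. The terms with $k\ge3$ thus have a coefficient vector of norm at most $C\varepsilon$, and their sum has $L^2$ norm at most $C\sqrt d\,\varepsilon$. The remaining odd and even parts are orthogonal on $\Gamma_P$. The bound for (C3) controls every $\gamma_i$, and it controls $\xi_1,\xi_2$ because a linear form of $\Pi x$ is, up to sign, a combination of two teeth on a wedge. All coefficients are therefore at most $(Td)^C\varepsilon$.

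Passing from the wedges to the sets $\Omega_i$ removes only points with some $|\ell_i|<\lambda$ or with $\|x\|>1/\lambda$. These have probability at most $T\lambda+d\lambda^2$. All relevant fourth moments are at most $(Td)^C$. By the Cauchy–Schwarz inequality, at least half of each lower bound remains if $\lambda$ is a sufficiently high fixed power of $1/(Td)$.

Finally, the empirical versions of $\mathbb{E}\|x\|^2$ and of the $O(T+d)$ matrices in (C3)–(C5) have mean squared Frobenius error at most $(Td)^C/N$. Chebyshev's inequality and a union bound give quality $\lambda/2$ with probability $1-p$ once $N\ge(Td)^C/p$, for a larger $C$. ■

## B. Proof of Theorem 1

Take a comb from Lemma 1. Put $Q=2nL/\lambda$ and $\eta=Q^{-E}$, where $E$ is a sufficiently large absolute constant. We write $\tilde O(t)$ for a quantity of size at most $Q^Ct$, with $C$ independent of $E$. Thus $\tilde O(\eta)$ is smaller than any given $Q^{-C}$ when $E$ is large. By (C1), the teeth are $\tilde O(1)$ on each $\Omega_i$. By (C3), $\mu(\Omega_i)\ge Q^{-C}$.

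**Response to a test signal.** Define $y_0(c)=0$ and $y_j(c)=(W_jy_{j-1}(c)+D_jc)_+$. These maps are positively homogeneous. Let $r_k=((k+1-m)_+)_{m\in[n]}$, so that $\|r_k\|\le n^{3/2}$ for $k\in[n]$. For $c\in\mathcal{C}_a$, we claim the following, with congruences modulo $3$.

- If $j\equiv a-1$, then $y_j(c)=0$.
- If $j\equiv a$, then $y_j(c)=r_k$ when $(c_0,c_1,c_2)=b+(M+k)e_a$, and $y_j(c)=0$ otherwise.
- If $j\equiv a+1$, then every preactivation is at least $1$, and $\|y_j(c)\|\le4n^{5/2}$.

We use induction from $y_0=0$. In the first case, the preactivations are at most $4n^{5/2}+1-M\le0$. In the second, the preceding layer is zero, so $y_j(c)=(D_jc)_+$. In the third, the entries of $D_jc$ lie in $[3n^2-n,3n^2]$ and the preceding layer has norm at most $n^{3/2}$. This proves the claim.

Now let $j\equiv a$, and consider the vectors $z(c)=(y_j(c),c)\in\mathbb{R}^{n+5}$ for those $c\in\mathcal{C}_a$ whose $\sigma$ has a prescribed sign. Differences of these vectors give the unit vectors for $c_0,c_1,c_2,c_4$. A vector with $(c_0,c_1,c_2)=b$ then gives the unit vector for $c_3$, and the remaining vectors give each $(r_k,0)$. Finally, $r_k-2r_{k-1}+r_{k-2}=e_k$, where $r_0=r_{-1}=0$. In each of these representations, the absolute values of the coefficients sum to $O(n^3)$. Therefore

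$$\max_c|v^\top z(c)|\ge\frac{\|v\|}{Cn^4}\qquad\forall v\in\mathbb{R}^{n+5}.\tag{5}$$

**Equivalence.** By (C2), at every $x$ the sum defining $c^P$ has at most one nonzero term, and $c^P=0$ for at least one $P$. The ReLU and the matrices $W_j$ are nonexpansive. Comparing (1) with the original network and with the recursion above gives

$$\|y_j^P-\eta^4h_j(x)\|=\tilde O(\eta)\,q_P,\tag{6}$$

$$\|y_j^P-\eta\,y_j(c^P)\|\le\eta^4\|x\|+\eta^3\sqrt n\,q_P.\tag{7}$$

For $j\ge2$, inequality (7) also holds for the preactivations.

Since $|c_4^P-3q_P|\le2q_P$, estimate (6) yields $|o_P-\eta^4f|\le3q_P$ for all $P$. If $q_1=0$ or $q_2=0$, the first projection gives $Y=\eta^4f$, and the second leaves this value unchanged. If $q_3=0$, then $F=o_3=\eta^4f$. Hence $F=\eta^4f$ everywhere.

Let $m_P=\mathbf 1^\top y_{L-1}^P+q_P$. Then $|o_P|\le2m_P$ and $|Y|\le5m_1$. Every node in Algorithm 1 that contains $R$ is therefore at least $\sum_Pm_P\ge\sum_Pq_P$. These nodes are nonnegative everywhere and positive on every $\Omega_i$. The signals $c^P$ are also nonnegative. Thus Algorithm 1 describes a ReLU network, and its weights are affine in $\theta$. This proves property 1.

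Layers $3,\dots,L$ have norm at most $1+\eta\max_j\|D_j\|\le1+1/L$. The other four hidden layers have norm $\tilde O(1)$, and the output layer has norm $2\eta^{-4}$. This proves property 2, with $K$ a sufficiently large fixed power of $Q$.

**Layers 1 and 2.** Property 3 for layer $1$ is (C5). On $\Gamma_P$, all coordinates of $c^P$ are positive, and the preactivations in (1a) are at least $\eta^3\lambda-\eta^4/\lambda>0$. Thus (C4) gives property 3 for layer $2$.

**Layers $3$ to $L+1$.** Say that $\Omega_i$ has *type* $(P,P+1)$ if $i\equiv P$, with copies numbered modulo $3$. The four teeth of a block bound one such set of each type. Until the last step, we use only blocks in the first half of the comb.

Fix $j\in[L-1]$ and $a\equiv j$. Let $\bar h=(y_j^P/\eta,\ c^P)_{P=1,2,3}$ be the rescaled layer $j+1$, and let $v=(v^1,v^2,v^3)$. On the set $\Omega_i$ of type $(P,P+1)$ in the block of $c\in\mathcal{C}_a$, estimate (7) gives

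$$v^\top\bar h=\psi_i\,(v^P)^\top z(c)+\psi_{i+1}\,(v^{P+1})^\top z(c)+\tilde O(\eta^2)\|v\|.$$

Any two types together involve all three copies. Suppose that a node of layer $j+2$ is active on the sets of two types in the block of every $c\in\mathcal{C}_a$ with a prescribed sign of $\sigma$. By (C3) and (5), the $L^2$ norm of $v^\top\bar h$ on its active set is at least

$$\Big(\frac{\sqrt\lambda}{Cn^4}-\tilde O(\eta^2)\Big)\|v\|\ge Q^{-C}\|v\|.$$

Undoing the rescaling, its matrix $G$ is at least $\eta^2Q^{-C}I$. It remains to check that each node is active on such sets.

For $j\le L-2$, consider the two types that involve copy $P$. There $c^P$ is positive, and the preactivations of $y^P_{j+1}$ are at least $\eta\lambda-\tilde O(\eta^3)>0$, because $j+1\equiv a+1$.

For the last two hidden layers, define *ideal values* by setting $y^P_{L-1}=0$ in their formulas. On every $\Omega_i$, the true preactivations and activations differ from the ideal ones by $\tilde O(\eta)$. Within a block, the ideal value of $o_P$ is $\sigma q_P$. The ideal preactivations of $\alpha$ and $\beta$ are

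$$\sigma q_2+(3-\sigma)q_1\qquad\text{and}\qquad-\sigma q_2+(3+\sigma)q_1 .$$

On all three types, the first is at least $\lambda$ when $\sigma>0$, and the second is at least $\lambda$ when $\sigma<0$. The nodes containing $R$ are active on every $\Omega_i$. This completes layer $L+1$.

**Layer $L+2$.** Layer $L+1$ is a fixed invertible transformation of $g=(\alpha,\beta,Y,o_3,q_3,R)$. On a set of type $(2,3)$, the ideal value of $g$ is

$$q_2\big(\sigma_+,(-\sigma)_+,0,0,0,6\big)+q_3\big(0,0,0,\sigma,1,6\big).\tag{8}$$

Every node of layer $L+2$ is active there, since the ideal preactivations of $\alpha'$ and $\beta'$ are $(3\mp\sigma)q_3\ge\lambda$. As $\sigma$ ranges over its four values, the vectors in (8) span the five coordinates other than $Y$.

On a set of type $(1,2)$, the ideal $Y$ is the projection of $\sigma q_2$ onto $[(\sigma-3)q_1,(\sigma+3)q_1]$. It has the sign of $\sigma$ and magnitude at least $\lambda$. Hence $\alpha'$ is active there when $\sigma=1$, and $\beta'$ is active there when $\sigma=-1$.

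Fix a node of layer $L+2$, and let $\varepsilon$ be the $L^2$ norm of the ideal $v^\top g$ on the sets where we have shown it to be active. By (8) and (C3), five coordinates of $v$ are $\tilde O(\varepsilon)$. A set of type $(1,2)$ then shows that the coefficient of $Y$ is $\tilde O(\varepsilon)$ too. Thus $\varepsilon\ge Q^{-C}\|v\|$. Passing to the true values changes this norm by $\tilde O(\eta)\|v\|$, which proves property 3.

**The output node.** Let $k_\vartheta=(\alpha',\beta',R)$ in the network $\Phi_\vartheta(\theta)$. On a set of type $(2,3)$ in a block of the first half, its ideal value is

$$\psi_i\,(0,0,6)+\psi_{i+1}\,(3-\sigma,\,3+\sigma,\,6).$$

In the second half, the same expression is multiplied by $\vartheta$. These vectors span $\mathbb{R}^3$ as $\sigma$ varies. By (C3), the ideal function $v^\top k_1-v'^\top k_2$ therefore controls $v-v'$ on the first half and $v-2v'$ on the second. Absorbing the error $\tilde O(\eta)(\|v\|+\|v'\|)$ gives

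$$\|v^\top k_1-v'^\top k_2\|_\mu\ge Q^{-C}(\|v\|+\|v'\|).\tag{9}$$

Let $\Delta_\vartheta$ be the $L^2(\mu)$ distance from $f$ to the span of the coordinates of $k_\vartheta$. Apply (9) to the two best approximations. Their coefficients are $\tilde O(\Delta_1+\Delta_2)$. Since $\|k_1(x)\|=\tilde O(\|x\|)$, it follows that $\|f\|_\mu=\tilde O(\Delta_1+\Delta_2)$. We can thus choose $\vartheta$ with $\Delta_\vartheta\ge Q^{-C}\|f\|_\mu$.

Let $\varepsilon=\|\tau F+v^\top k_\vartheta\|_\mu$. Then $\varepsilon\ge|\tau|\eta^4\Delta_\vartheta$, so $\|\tau F\|_\mu=|\tau|\eta^4\|f\|_\mu=\tilde O(\varepsilon)$. By (9), $\|v\|=\tilde O(\varepsilon)$ as well. Since $\|f\|_\mu\le\lambda^{-1/2}$, we obtain

$$\varepsilon\ge Q^{-C}\eta^4\|f\|_\mu\,(|\tau|+\|v\|).$$

Layer $L+2$ is a fixed invertible transformation of $(k_\vartheta,F)$, so the bound on $G_{\rm out}$ follows. All the bounds hold with $K$ a fixed power of $2nL/\lambda$, and Lemma 1 gives $K\le(ndL)^C$ in cases (b) and (c). ■

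## C. Proof of Theorem 2

In each hidden layer, keep a subset of nodes that is a basis for the span of the node functions, and adjust the outgoing weights. We call this *pruning*. We may thus assume that the $n_j$ nodes of layer $j$ are independent functions. A set *determines* a space of functions if no nonzero member vanishes on it. A set that determines a finite-dimensional space has a finite subset that does.

**Choosing the teeth.** For each hidden layer $j$, mark $n_j$ points at which the vectors $h_j$ are independent. For each preactivation that takes a negative value, mark a point where it does. These at most $2H$ points can be chosen pairwise non-parallel, with all preactivations linear near each of them. Choose $\Pi$ so that they project to distinct lines and no first-layer weight vanishes on $\ker\Pi$.

Through each marked point, take a short segment on which all preactivations are affine and those that are negative at the point stay negative. We choose the segments so that their projections sweep disjoint nondegenerate intervals of lines. In each interval, choose $24$ lines that cross the interior of the projected segment. Construct the teeth as in Appendix A. Scale each tooth to equal $1$ where its line crosses its segment, except that teeth $8$ to $13$ of each segment equal $2$ there.

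Let $g_1,g_2,g_3$ be the sums of the teeth in each residue class modulo $3$. Let $g_4,g_5$ be the sums of the even and the odd teeth. At every input, there is an $i$ such that $(g_1,g_2,g_3)$ is a permutation of $(\psi_i,\psi_{i+1},0)$ and $(g_4,g_5)$ is a permutation of $(\psi_i,\psi_{i+1})$. Consequently, for all real $z$ and $t$,

$$z_+=\sum_{A=1}^3(z+tg_A)_+-\sum_{A=4}^5(z+tg_A)_+.\tag{10}$$

Each set $U_A=\{g_A>0\}$ is symmetric and contains at least one of the two wedges adjacent to each line.

We construct new layers whose spans $V_j$ contain the old layer $j$ and all the $g_A$, and are determined by every $U_A$.

**The first layer.** Add the nodes (3) to the old first layer. Suppose that a member of $V_1$ vanishes on $U_A$. Every old hyperplane passes through every wedge, so the function has no kink along any old hyperplane. It is therefore a linear form plus a combination of teeth. Its odd and even parts vanish separately on $U_A$, and both must be zero.

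**The other layers.** Let $j\ge2$, and let $z_1,\dots,z_{n_j}$ be the old preactivations. The new layer consists of

$$g_A\quad\text{and}\quad(z_m+t_mg_A)_+,\qquad A\in[5],\ m\in[n_j].$$

Its preactivations lie in $V_{j-1}$, and its span contains the old layer by (10). Choose finite sets $X_A\subset U_A$ that determine $V_{j-1}$. For large $t_m$, every node with index $A$ is active on all of $X_A$. We show that, for large and generic $t_m$, each $U_B$ determines $V_j$.

Suppose that a combination vanishes on $U_B$, and let $v_{A,m}$ be the coefficient of $(z_m+t_mg_A)_+$. If $z_m\ge0$ everywhere, these five nodes contribute a combination of $h_{j,m}$ and the $g_A$.

Otherwise, consider a marked segment on which $z_m<0$, and let $\psi_i$ be one of its teeth $2$ to $7$. For large $t_m$, the function $z_m+t_m\psi_i$ changes sign in each wedge adjacent to line $i$, close to the end where $\psi_i$ vanishes. At least one of these points lies in $U_B$. Its position is an injective function of $t_m$, while the finitely many kinks of nodes with other indices $m'$ do not depend on $t_m$. For generic parameters, exactly two nodes have a kink at this point. They are the two nodes of index $m$ whose $g_A$ contains $\psi_i$, and they agree nearby. Their coefficients must therefore sum to zero.

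Six consecutive teeth give $v_{A,m}+v_{A',m}=0$ for all $A\le3<A'$. By (10), the five nodes contribute a multiple of $h_{j,m}$. The whole combination thus has the form

$$\sum_mv_mh_{j,m}+\sum_i\gamma_i\psi_i,\qquad\gamma_{i+6}=\gamma_i.$$

On any marked segment, the first sum is affine. By continuity, the total vanishes at the crossings of lines $2$ to $19$. At three successive crossings with the same residue modulo $6$, an affine function therefore takes the values $\gamma_i,2\gamma_i,\gamma_i$. This forces $\gamma_i=0$. The first sum then vanishes on every marked segment, and the choice of marked points gives $v_m=0$. Hence $U_B$ determines $V_j$.

**Conclusion.** Prune each new layer, which leaves every $V_j$ unchanged. Since $f\in V_{L-1}$, we obtain an equivalent network of depth $L$. Take as data all the sets $X_A$ from all layers, a basis of $\mathbb{R}^d$ in the active half-space of each first-layer node, and a finite set that determines $V_{L-1}$. The network is rich on these data. It has at most

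$$n_1+48H+2+\sum_{j=2}^{L-1}(5n_j+5)\le60H$$

hidden nodes. ■

## D. Proof of Theorem 3

Since the data set is finite, there are independent linear forms $s,u$ such that no data point lies in the open double wedge $\{u(s-u)>0\}$. Let $Z:[0,1]\to[0,1]$ be the zigzag with $Z(0)=0$ and $n-1$ equal pieces, each mapping onto $[0,1]$. Write

$$Z(t)=\sum_{k=0}^{n-2}a_k\Big(t-\frac{k}{n-1}\Big)_+ .$$

A layer with the $n$ nodes $s_+$ and $(u-ks/(n-1))_+$ produces, by a linear map, a new pair that equals $(1,Z(u))$ when $s=1$ and $u\in[0,1]$. Composing $L-1$ such layers gives a function of $(s,u)$ with $(n-1)^{L-1}$ linear pieces on $\{s=1,\ 0<u<1\}$.

Consider an equivalent rich network with $L$ layers and width $w$. Its first-layer nodes are independent on the data. Call such a node *interior* if its preactivation is a nonzero multiple of $u-\tau s$ for some $\tau\in(0,1)$. At a data point, the sign of

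$$u-\tau s=(1-\tau)u+\tau(u-s)$$

does not depend on $\tau$. On the data, the interior nodes therefore lie in the span of the four functions obtained by multiplying $s$ and $u$ by the indicators of the two signs. Hence there are at most four interior nodes.

Take an open segment on which $s=1$ and $u$ runs over $(0,1)$. Translate it far in a generic direction of $\{s=u=0\}$. This does not change $f$ along it, and every first-layer preactivation that is not a function of $(s,u)$ acquires a constant sign. Only interior nodes can then have kinks on the segment, so the first layer has at most five linear pieces there. Each later hidden layer divides each piece into at most $w+1$ pieces. It follows that $(n-1)^{L-1}\le5(w+1)^{L-2}$. ■
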